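\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}

\begin{document}
\title{Linear-Time Exact Simulation of Pairwise Exponential and Gamma Conditionals Distributions on Graphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bivariate exponential conditionals distribution of Arnold and Strauss is the simplest of the auto-gamma models, in which positive variables interact in pairs. Suppose that the degrees of the interaction graph, the shape parameters and the (scale-free) interactions are bounded, by constants of any size. We give an algorithm that simulates any set of coordinates exactly, in bounded expected time per coordinate. The graph may be infinite, so these models have no phase transition; with three-way interactions there can be one. Under the same bounds, the normalizing constant can be approximated deterministically in polynomial time. A second exact algorithm applies to every finite graph. It uses $O(\sqrt{1+\rho}\,\log(2+\rho+\alpha_+))$ Gibbs sweeps on average, where $\rho$ bounds the spectral radius of the interactions and $\alpha_+$ is the sum of the shapes. For exponential conditionals on bipartite graphs and fixed $\rho\geq 3/4$, we determine the worst-case mixing time of the two-block Gibbs sampler, including its leading constant.

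{\bf Keywords:} Auto-gamma model; exponential conditionals; Gibbs sampler; normalizing constant; perfect simulation.
\end{abstract}

\section{Introduction}
Arnold and Strauss (1988) studied the bivariate distribution with exponential conditionals (BEC). It is the case $n=2$, $\alpha_1=\alpha_2=1$ of the auto-gamma model (Besag, 1974; Arnold, Castillo and Sarabia, 1999), which has the unnormalized density
\begin{equation}
f(x)=\prod_{i=1}^n x_i^{\alpha_i-1}\exp\Big(-\sum_i\beta_ix_i-\sum_{i<j}\delta_{ij}\beta_i\beta_jx_ix_j\Big),\quad x\in(0,\infty)^n,
\label{dens}
\end{equation}
for $\alpha_i>0$, $\beta_i>0$, $\delta_{ij}=\delta_{ji}\geq 0$ and $\delta_{ii}=0$. The $\beta_i$ are scale parameters, and we set them to one. The full conditionals are then
\begin{equation}
X_i\,|\,(X_j)_{j\neq i}\ \sim\ {\rm gamma}(\alpha_i)/r_i(X),\qquad r_i(x)=1+\sum_j\delta_{ij}x_j.
\label{cond}
\end{equation}
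The graph of the model joins $i$ and $j$, written $i\sim j$, when $\delta_{ij}>0$. Such densities arise in spatial statistics and as posteriors in Poisson--gamma hierarchies.

For the BEC distribution, Yu (2009) found a rejection algorithm whose cost stays bounded as the interaction grows. We ask whether the cost per coordinate can stay bounded as the {\it dimension} grows, without assuming that the interactions are weak.

Coupling from the past (Propp and Wilson, 1996) was applied to models of the form (\ref{dens}) by Murdoch and Green (1998), M{\o}ller (1999) and Wilson (2000a). We know of no bound on how the cost of these methods grows with $n$ under strong interactions. Jovanovski and Madras (2017) bound the convergence rate of the Gibbs sampler for a related gamma hierarchy of depth three or four; it lacks some of the linear terms in (\ref{dens}) and is not covered here. For other Markov random fields, exact simulation in linear time is available under weak interactions (Huber, 2017). With finitely many states per site, it is also available when correlations decay faster than neighborhoods grow (Feng, Guo and Yin, 2022; Anand and Jerrum, 2022). We impose neither condition.

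Section 2 presents the main result. If the degrees, the $\alpha_i$ and the $\delta_{ij}$ are bounded, then any $s$ coordinates can be simulated exactly in expected time $O(s)$, on any finite or infinite graph. The implied constant depends on the bounds, and the value we prove is very large. Section 3 therefore gives a simpler algorithm, for all finite graphs and all parameters, with an extra logarithmic factor but small explicit constants. Its analysis also yields a sharp convergence rate for the two-block Gibbs sampler. Section 4 treats the normalizing constant under the bounds of Section 2.

As in Devroye (1986), real arithmetic, comparisons, $\exp$, $\log$ and uniform variates have unit cost, so gamma and beta variates have bounded expected cost. Looking up a neighbor, a parameter or a stored value also has unit cost.

\section{A New Recursive Algorithm}
Write $Q(x)=\sum_{i<j}\delta_{ij}x_ix_j$. The rejection method of Arnold and Strauss (1988) extends to any dimension.

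\medskip\noindent
{\bf Algorithm A.}
\begin{description}
\item[Step 1.] Generate independent $G_i\sim{\rm gamma}(\alpha_i)$, $1\leq i\leq n$, and $u\sim{\rm uniform}(0,1)$.
\item[Step 2.] Return $G$ if $u\leq e^{-Q(G)}$, and repeat Step 1 if not.
\end{description}
Its acceptance rate is $R=Ee^{-Q(G)}$. If all $\alpha_i=1$ and there are $h$ disjoint edges with $\delta_{ij}\geq1$, then $R\leq(\int_0^\infty e^{-x}(1+x)^{-1}dx)^h<0.6^h$. The cost can thus be exponential in $n$.

Instead we run the Gibbs sampler from the distant past and evaluate only those updates that affect the answer, in the spirit of van den Berg and Steif (1999). In this section the vertex set is $\{1,\ldots,n\}$ or $\{1,2,\ldots\}$, and we assume that
\begin{equation}
\mbox{all degrees are at most } d,\qquad \alpha_i\leq\bar\alpha,\qquad \delta_{ij}\leq\bar\delta,
\label{bounded}
\end{equation}
where $d\geq1$. A {\it node} $v=(i,t)$, $t=0,-1,-2,\ldots$, stands for the update of coordinate $i$ in sweep $t$. Its {\it children} are the updates that it reads: for each $j\sim i$, the node $w=(j,t)$ if $j<i$, and $w=(j,t-1)$ if $j>i$. Write $\delta_{vw}=\delta_{ij}$ and $k_v=\lceil\alpha_i\rceil$. The nodes form an acyclic graph in which each has at most $d$ children and at most $d$ parents.

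Each node $v=(i,t)$ carries the following random inputs, all independent. The first is $B_v\sim{\rm beta}(\alpha_i,k_v-\alpha_i)$, with $B_v=1$ if $\alpha_i$ is an integer. The others are unit-rate Poisson processes $\xi_{vw}(1)<\xi_{vw}(2)<\cdots$, one for each child $w$ and one for an extra symbol $w=*$. Given $b\geq1$ and positive values $x_w$ at the children, the {\it points} of $v$ are
\begin{equation}
\xi_{v*}(s)/b\quad\mbox{and}\quad \xi_{vw}(s)/(\delta_{vw}x_w),\qquad s=1,2,\ldots.
\label{points}
\end{equation}
We call $*$ or $w$ the {\it source} of the point. Let $F_v(b,x)$ be $B_v$ times the $k_v$th smallest point. The points form a Poisson process of rate $r_v=b+\sum_w\delta_{vw}x_w$, so $F_v(b,x)\sim{\rm gamma}(\alpha_i)/r_v$. For $b=1$ this is the Gibbs update (\ref{cond}).

Assign arbitrary positive values to the nodes of sweep $-T$, and let $X^T_v(b)$ be the values obtained by applying the maps $F_v(b,\cdot)$ at the later nodes. This makes sense on an infinite graph too, since each node has finitely many descendants after sweep $-T$. For $\kappa>1$ and a common starting state,
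\begin{equation}
\kappa^{-1}\leq X^T_v(b)/X^T_v(\kappa b)\leq\kappa\quad\mbox{at every node } v.
\label{lip}
\end{equation}
Indeed, if (\ref{lip}) holds at the children of $v$, then each point of $v$ changes by a factor in $[\kappa^{-1},\kappa]$ between the two runs, and so does every order statistic.

The idea is to lower $b$ in small steps. For large $b$, most updates can be evaluated without knowing the values at their children. Once the values for $\kappa b$ are known, (\ref{lip}) usually tells us {\it which} point is the $k_v$th smallest for $b$. Then at most one child has to be evaluated, and none if the source is $*$. The idea of following only nearly optimal branches, and showing that they die out, is due to W\"astlund (2012) in the setting of random minimum matching.

The following constants depend only on $(d,\bar\alpha,\bar\delta)$. With $\bar k=\lceil\bar\alpha\rceil$ and $\varepsilon(\gamma)=(4ed^22^{d+1})^{-1/\gamma}$, let
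$$\tau=\frac{\bar k+d}{\varepsilon(1/(2d+2))},\qquad \sigma=\frac{1}{1+d\bar\delta\tau},\qquad \log\kappa=\frac{\varepsilon(\sigma/(4d))}{4\bar k}.$$
Let $J$ be the least nonnegative integer with $\kappa^{2J}>\bar\delta\tau^3$, and put $b_l=\kappa^{J-l}$ for $0\leq l\leq J$. Call $v$ {\it tame} if $\xi_{v*}(k_v)\leq\tau$ and $\xi_{vw}(1)\geq1/\tau$ for all children $w$. Call $v$ {\it good} if it and all its children are tame.

Algorithm B computes a value $V(v,l)$ for node $v$ at level $l$. Random inputs are generated when first needed; $k_v+1$ points of each process suffice. The inputs are shared by all levels. Inputs and values are stored, so that nothing is drawn or computed twice.

\medskip\noindent
{\bf Algorithm B.}
\begin{description}
\item[Step 1.] If $l\geq1$ go to Step 2. If $v$ is good, return $B_v\xi_{v*}(k_v)/b_0$. If not, compute $x_w=V(w,0)$ for all children and return $F_v(b_0,x)$.
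\item[Step 2.] Compute $V(w,l-1)$ for all children, and form the points (\ref{points}) from these values and $b_{l-1}$. Call $v$ {\it tied} if another point lies within a factor $\kappa^2$ of the $k_v$th smallest.
\item[Step 3.] If $v$ is tied, compute $x_w=V(w,l)$ for all children and return $F_v(b_l,x)$.
\item[Step 4.] Otherwise let the $k_v$th smallest point be the $s$th point of source $w$. Return $B_v\xi_{v*}(s)/b_l$ if $w=*$, and $B_v\xi_{vw}(s)/[\delta_{vw}V(w,l)]$ if $w$ is a child.
\end{description}
The simulated value of coordinate $i$ is $X_i=V((i,0),J)$.

\begin{theorem}
\label{main}
Assume (\ref{bounded}), on a finite or countably infinite graph. There is exactly one distribution with the conditionals (\ref{cond}). Algorithm B terminates almost surely, and $(X_i)$ has this distribution. For any finite set $S$ of coordinates, the expected cost of computing $(X_i)_{i\in S}$ is at most $C|S|$, where $C$ depends only on $(d,\bar\alpha,\bar\delta)$.
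\end{theorem}

We need a standard counting bound. Connectedness refers to the undirected parent--child graph.

\begin{lemma}
\label{count}
Mark the nodes independently, each with probability at most $\varepsilon(\gamma)$. Fix a node $v$ and $N\geq1$. With probability at least $1-e^{-N}$, every connected set of $N$ nodes containing $v$ has fewer than $\gamma N$ marks on its members and their children.
\end{lemma}

{\it Proof.} Such a set is traced by a walk of length $2(N-1)$ from $v$, so there are at most $(2d)^{2N}$ of them. Together with its children, each has at most $2^{(d+1)N}$ subsets. A subset of size at least $\gamma N$ is entirely marked with probability at most $\varepsilon(\gamma)^{\gamma N}$. The product of these three bounds is $e^{-N}$. \qed

\medskip
{\it Proof of Theorem \ref{main}.} We use four steps.

(a) {\it The returned values.} Suppose the computation of $V(v,l)$ terminates, and $T$ is so large that every node it inspects lies after sweep $-T$. We claim that
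\begin{equation}
V(v,l)=X^T_v(b_l)\quad\mbox{for every starting state}.
\label{agree}
\end{equation}
Use induction on the order in which the calls finish. The claim is immediate whenever $F_v$ is applied. If $l=0$ and $v$ is good, then $X^T_w(b_0)\leq\xi_{w*}(k_w)/b_0\leq\tau/b_0$ for each child $w$. Every point whose source is a child is therefore at least
$$b_0/(\bar\delta\tau^2)>\tau/b_0\geq\xi_{v*}(k_v)/b_0,$$
and Step 1 is correct. If $l\geq1$, the points formed in Step 2 are those of the run with $b_{l-1}$. By (\ref{lip}), each changes by a factor in $[\kappa^{-1},\kappa]$ in the run with $b_l$. When $v$ is not tied, the $k_v$th smallest keeps its rank, so Step 4 is correct.

(b) {\it The calls at one level.} Assume that all calls at levels below $l$ terminate almost surely. Let $\mathcal C_l(v)$ be the set of nodes reached from $v$, including $v$, by following the level-$l$ calls that Algorithm B prescribes. We show that
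\begin{equation}
P(|\mathcal C_l(v)|>dN)\leq3e^{-\sigma N/16},\quad N\geq1.
\label{cluster}
\end{equation}
Nodes fail to be tame independently, each with probability at most $(\bar k+d)/\tau$. One such node prevents at most $d+1$ nodes from being good. By Lemma \ref{count} with $\gamma=1/(2d+2)$, the event
$$\mathcal E=\{\mbox{every connected $N$-set containing $v$ has more than $N/2$ good nodes}\}$$
has probability at least $1-e^{-N}$.

Let $l=0$. The members of $\mathcal C_0(v)$ that are not good, if there are any, form a connected set containing $v$. On $\mathcal E$ there are at most $N-1$ of them. Then $|\mathcal C_0(v)|\leq1+d(N-1)\leq dN$, which gives (\ref{cluster}).

Let $l\geq1$ and $b=b_{l-1}$. We bound the probability of the larger event $\{|\mathcal C_l(v)|>N\}$. It involves the values $V(w,l-1)$ only at the finitely many nodes within distance $N$ of $v$. By (\ref{agree}) and Fatou's lemma, it suffices to prove the bound, for all large $T$, with these values replaced by the run $X^T(b)$ started from all ones.

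In this run let $\Gamma_u(1)<\Gamma_u(2)<\cdots$ be the points of node $u$ multiplied by $r_u$. Let $\ell_u$ be the source of the $k_u$th point. Condition on the inputs at all earlier nodes. By the superposition property of Poisson processes, $\Gamma_u$ is then a unit-rate process, the variables $\Gamma_u$, $B_u$ and $\ell_u$ are independent, and $\ell_u$ equals $*$ or $w$ with probabilities
\begin{equation}
b/r_u\quad\mbox{and}\quad\delta_{uw}X^T_w(b)/r_u.
\label{source}
\end{equation}
Since $X^T_u(b)=B_u\Gamma_u(k_u)/r_u$, these probabilities are functions of the earlier pairs $(\Gamma_w,B_w)$ alone. Multiplying the conditional laws gives two facts. The pairs $(\Gamma_u,B_u)$ are independent. Given all of them, the $\ell_u$ are independent with the probabilities (\ref{source}).

Whether $u$ is tied depends only on $\Gamma_u$. As $\Gamma_u(k)/\Gamma_u(k+1)\sim{\rm beta}(k,1)$, a tie has probability at most $2(1-\kappa^{-2\bar k})\leq4\bar k\log\kappa$. By Lemma \ref{count}, the event $\mathcal E'$ that every connected $N$-set containing $v$ has fewer than $\sigma N/(4d)$ tied nodes has probability at least $1-e^{-N}$.

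Now examine $\mathcal C_l(v)$ in breadth-first order, revealing $\ell_u$ when $u$ is examined. Suppose $|\mathcal C_l(v)|>N$. The first $N$ nodes examined form a connected set. Let $N_*$ of them have $\ell_u=*$, and let $N'$ be tied. At most $1+(N-N_*)+dN'$ nodes have been discovered so far, and this number must exceed $N$. On $\mathcal E'$ it follows that
$$N_*\leq dN'<\sigma N/4.$$
On the other hand, a good node $u$ has $r_u\leq b+d\bar\delta\tau$, and hence $b/r_u\geq\sigma$. On $\mathcal E$, at least $\lceil N/2\rceil$ of the $N$ nodes satisfy $b/r_u\geq\sigma$.

Condition on all the pairs $(\Gamma_u,B_u)$, which determine the ties and the rates $r_u$. Each newly examined node with $b/r_u\geq\sigma$ has source $*$ with probability at least $\sigma$, whatever sources were revealed before. So the probability that $\lceil N/2\rceil$ such nodes are examined, and fewer than $\sigma N/4$ of the first $\lceil N/2\rceil$ have source $*$, is at most
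$$P\{{\rm binomial}(\lceil N/2\rceil,\sigma)<\sigma N/4\}\leq e^{-\sigma N/16}$$
by Chernoff's inequality. Adding the probabilities that $\mathcal E$ or $\mathcal E'$ fails proves (\ref{cluster}). Since the graph of nodes is acyclic, induction on $l$ shows that all calls terminate almost surely.

(c) {\it The total cost.} Let $W_l(v)$ be the number of distinct calls, at all levels, needed for $V(v,l)$. We show that
\begin{equation}
P(W_l(v)>y)\leq C_l\exp(-c_l\,y^{1/(l+1)}),\quad y>0,
\label{tail}
\end{equation}
with positive constants depending only on $(l,d,\bar\alpha,\bar\delta)$. For $l=0$ this follows from (\ref{cluster}). For $l\geq1$, each member of $\mathcal C_l(v)$ makes at most $d$ calls at level $l-1$. If $|\mathcal C_l(v)|\leq dN$, these calls go to nodes within $dN$ generations of $v$, of which there are at most $(d+1)^{dN}$. By induction,
$$P\{W_l(v)>dN(1+dy)\}\leq3e^{-\sigma N/16}+(d+1)^{dN}C_{l-1}\exp(-c_{l-1}\,y^{1/l}).$$
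Take $y=(KN)^l$, where $c_{l-1}K=1+d\log(d+1)$. The threshold on the left is $O(N^{l+1})$, and the right side is exponentially small in $N$. This proves (\ref{tail}), so $EW_J(v)$ is bounded. Each call has bounded expected cost of its own, and the coordinates in $S$ need at most $\sum_{i\in S}W_J((i,0))$ calls.

(d) {\it The distribution.} On a finite graph, (\ref{dens}) has the conditionals (\ref{cond}). On an infinite graph, consider the models on $\{1,\ldots,n\}$. Their marginals are stochastically smaller than ${\rm gamma}(\alpha_i)$, so a subsequence converges weakly. The limit inherits (\ref{cond}), because each conditional depends continuously on finitely many coordinates.

Let $\mu$ be any distribution satisfying (\ref{cond}). It is preserved by each Gibbs update. It is therefore preserved by a sweep, since any finite set of coordinates is settled after finitely many updates. With a starting state drawn from $\mu$, independently of the inputs, $(X^T_{(i,0)}(1))_i$ has law $\mu$ for every $T$. By (\ref{agree}), each coordinate equals $X_i$ for all large $T$. Hence $\mu$ is the law of $(X_i)$, which also proves uniqueness. \qed

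\medskip
The conditionals remain exponential if products of three distinct variables are added to the exponent. Theorem \ref{main} does not extend that far.

\begin{proposition}
There is an infinite system of triples, of bounded degree, for which at least two distributions have the exponential conditionals given by $\exp(-\sum_ix_i-\sum_{\{i,j,k\}}x_ix_jx_k)$.
\end{proposition}

{\it Proof.} Start from a root, and let every vertex form $h$ triples with $h$ pairs of new vertices. Let $\mu_k$ be the law of the root variable when this tree is cut after $k$ generations. Then $\mu_0$ is ${\rm exponential}(1)$, and
$$\mu_{k+1}(dx)\propto e^{-x}\psi_k(x)^h\,dx,\qquad\psi_k(x)=Ee^{-xYY'},$$
where $Y,Y'\sim\mu_k$ are independent. All these laws have mean at most one, so $\psi_k(x)\geq e^{-x}$ by Jensen's inequality.

If $P(Y>1/2)\geq1/(2e)$, then $\psi_k(x)\leq1-(1-e^{-x/4})/(4e^2)\leq e^{-\min(x,1)/150}$. The mean of $\mu_{k+1}$ is then at most $(h+1)[(150/h)^2+e^{-h/150}]$, which is below $h^{-1/2}$ for large $h$. If instead $EY\leq h^{-1/2}$, Jensen's inequality gives $e^{-x}\leq\psi_k(x)^h\leq1$. Then $\mu_{k+1}(1/2,\infty)\geq\int_{1/2}^\infty e^{-2x}dx=1/(2e)$.

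The first case holds for $k=0$, so the two alternate. As in step (d), take subsequential limits along even and along odd $k$. Both have the required conditionals. The root exceeds $1/2$ with probability at least $1/(2e)$ under one and at most $2h^{-1/2}$ under the other. \qed

\section{A Sandwich Algorithm}
We return to finite $n$ and drop (\ref{bounded}). Let $\pi$ be the distribution (\ref{dens}), $m$ the number of edges, and $\alpha_+=\sum_i\alpha_i$. Let $\rho>0$ be an upper bound on the largest eigenvalue of the matrix $(\delta_{ij}\sqrt{\alpha_i\alpha_j})$. When $m\geq1$ one may take $\rho=\max_i\sum_j\delta_{ij}\alpha_j$. Define
\begin{equation}
p=\sqrt{1+4\rho},\qquad\lambda=\frac{p-1}{p+1}\leq e^{-2/p}.
\label{lambda}
\end{equation}

Algorithm C runs the Gibbs sampler in blocks of $T+2$ sweeps, and keeps bounds $L\leq x\leq U$ that do not depend on the state entering the block. Its ingredients are known. The bounds are those of H\"aggstr\"om and Nelander (1998) and M{\o}ller (1999). Step 3 is a rejection coupler like those of Murdoch and Green (1998), and Step 4 is the read-once rule of Wilson (2000b). Our contribution is the bound on the block length. At each update of coordinate $i$, the variates $G,G'\sim{\rm gamma}(\alpha_i)$ and $u\sim{\rm uniform}(0,1)$ are drawn afresh.

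\medskip\noindent
{\bf Algorithm C.}
\begin{description}
\item[Step 0.] Set $x=(1,\ldots,1)$. Find the least integer $T\geq1$ with $\alpha_+\rho p\lambda^{T-1}\leq1/4$.
\item[Step 1.] Save $y=x$. For $i=1,\ldots,n$, set $x_i=G/r_i(x)$, $L_i=0$ and $U_i=G$.
\item[Step 2.] Repeat $T$ times: for $i=1,\ldots,n$, set $x_i=G/r_i(x)$, $L_i=G/r_i(U)$ and $U_i=G/r_i(L)$.
\item[Step 3.] For $i=1,\ldots,n$, do the following with $Y=G/r_i(L)$. Set $x_i=Y$ if $u\leq e^{-[r_i(x)-r_i(L)]Y}$, and $x_i=G'/r_i(x)$ if not. Set $L_i=U_i=Y$ if $u\leq e^{-[r_i(U)-r_i(L)]Y}$; if not, set $L_i=0$, $U_i=\max(G,G')$, and record that the block has failed.
\item[Step 4.] If this is the second block that has not failed, return $y$. Otherwise begin a new block at Step 1.
\end{description}

Let $\mathrm{TV}(s)$ be the total variation distance between $\pi$ and the law of the systematic Gibbs sampler after $s$ sweeps, with the supremum taken over starting states.

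\begin{theorem}
\label{sandwich}
For every model (\ref{dens}),
$$\mathrm{TV}(s)\leq\alpha_+\rho p\lambda^{s-3},\quad s\geq3.$$
Algorithm C returns an exact draw from $\pi$ after at most $8/3$ blocks on average. Its expected cost is $O((n+m)\sqrt{1+\rho}\,\log(2+\rho+\alpha_+))$, with an absolute constant.
\end{theorem}

The key observation is that the rates in the Gibbs sampler obey a recursion $r=1+\sum_ja_j/r_j$, with random coefficients $a_j=\delta_{ij}G_j$. This is the recursion for matchings on a tree used by Bayati et al.\ (2007). The next lemma is a weighted form of the inequality that Sinclair et al.\ (2017) proved for matchings; the metric and the exponent $p$ are theirs. For $r,r'\geq1$ put
$$D(r,r')=|\log(2r-1)-\log(2r'-1)|.$$
Differentiation shows that $|1/r-1/r'|\leq D(r,r')/2$ and $|\log r-\log r'|\leq D(r,r')$.

\begin{lemma}
\label{contract}
Let $\rho>0$ be arbitrary, with $p$ and $\lambda$ as in (\ref{lambda}). If $a_j\geq0$ and $r_j,r_j'\geq1$, then
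$$D\Big(1+\sum_j\frac{a_j}{r_j},\ 1+\sum_j\frac{a_j}{r_j'}\Big)^p\leq\frac{\lambda^p}{\rho}\sum_ja_jD(r_j,r_j')^p.$$
\end{lemma}

{\it Proof.} Put $\phi_j=\log(2r_j-1)$, $t_j=1/(1+e^{\phi_j})$ and $y=4\sum_ja_jt_j$. For $r=1+\sum_ja_j/r_j$ we have $\log(2r-1)=\log(1+y)$. Let $\theta=1/p$. Maximizing over $t\in[0,1]$ and over $y\geq0$ gives
$$t^\theta(1-t)\leq\frac{\theta^\theta}{(1+\theta)^{1+\theta}},\qquad\frac{y^{1-\theta}}{1+y}\leq\theta^\theta(1-\theta)^{1-\theta}.$$
By these bounds and H\"older's inequality, the derivative of $\log(1+y)$ with respect to $\phi$ in a direction $z$ has absolute value at most
\begin{align*}
\frac{\sum_j4a_jt_j(1-t_j)|z_j|}{1+y}
&\leq\frac{\theta^\theta}{(1+\theta)^{1+\theta}}\,\frac{y^{1-\theta}}{1+y}\Big(\sum_j4a_j|z_j|^p\Big)^\theta\\
&\leq\frac{1-\theta}{1+\theta}\Big(\frac{4\theta^2}{1-\theta^2}\sum_ja_j|z_j|^p\Big)^\theta\\
&=\lambda\Big(\rho^{-1}\sum_ja_j|z_j|^p\Big)^{1/p}.
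\end{align*}
Integrate along the segment from $\phi$ to $\phi'$. \qed

\medskip
{\it Proof of Theorem \ref{sandwich}.} Let $\Delta_i^t=D(r_i(L),r_i(U))$ at the update of $i$ in the $t$th sweep of Step 2, and let $\eta_i^t=E(\Delta_i^t)^p$. Use the inner product $\langle a,a'\rangle=\alpha_+^{-1}\sum_i\alpha_ia_ia_i'$ and its norm. The matrix $M=(\delta_{ij}\alpha_j)$ is self-adjoint for this product, and $\|M\|\leq\rho$.

Let $G_j$ be the gamma variate last used at coordinate $j$. Since $U_j\leq G_j$ and $\log(1+y)\leq py^{1/p}$, we have $(\Delta_i^1)^p\leq2p^p\sum_j\delta_{ij}G_j$. Thus $\|\eta^1\|\leq2\rho p^p$.

For $t\geq2$, apply Lemma \ref{contract} with $a_j=\delta_{ij}G_j$. Each $G_j$ is independent of the two rates by which it was divided, because they were determined before it was drawn. Taking expectations, with $K=\lambda^p\rho^{-1}M$, we obtain
\begin{equation}
\eta_i^t\leq\sum_{j<i}K_{ij}\eta_j^t+\sum_{j>i}K_{ij}\eta_j^{t-1}.
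\label{linear}
\end{equation}
Since $\|K\|\leq\lambda^p\leq e^{-2}$, the series $\zeta=\sum_{k\geq0}K^k\eta^1$ converges. Coordinatewise, $\eta^1\leq\zeta$ and $K\zeta\leq\zeta$, so $K^t\zeta$ decreases in $t$. Induction over the updates in (\ref{linear}) now gives $\eta^t\leq K^{t-1}\zeta$. Using $2\rho/(1-e^{-2})\leq0.6p^2\leq2^p$, we conclude that
\begin{equation}
\|\eta^t\|^{1/p}\leq2p\lambda^{t-1}.
\label{decay}
\end{equation}
Two applications of Jensen's inequality give $\|E\Delta^t\|\leq\|\eta^t\|^{1/p}$.

At the end of Step 2 we have $U_j-L_j\leq G_j\Delta_j^T/2$, with independent factors. In Step 3, given the past, a failure at $i$ has probability at most $\alpha_i[r_i(U)-r_i(L)]$. Before the first failure, $U_j=L_j$ for $j<i$. Summing over the position of the first failure,
\begin{align*}
P(\mbox{the block fails})&\leq\frac12\sum_{i,j}\alpha_i\delta_{ij}\alpha_jE\Delta_j^T\\
&=\frac{\alpha_+}{2}\langle\mathbf 1,M\,E\Delta^T\rangle\ \leq\ \alpha_+\rho p\lambda^{T-1}.
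\end{align*}
This holds for every $T\geq1$.

From the end of Step 1 onward, $L\leq x\leq U$. In Step 3, an accepted $Y$ has law ${\rm gamma}(\alpha_i)/r_i(x)$, and so does the replacement for a rejected one. A block therefore acts on $x$ as $T+2$ Gibbs sweeps. Failure does not depend on the entering state, and without failure neither does the outgoing state. Coupling any starting state with one drawn from $\pi$ proves the bound on $\mathrm{TV}(s)$.

Finally, let $q\geq3/4$ be the probability that a block does not fail. Let $\nu$ be the outgoing law in that case, and $P_0$ the transition kernel given failure. Stationarity gives $\pi=q\nu+(1-q)\pi P_0$, and iterating gives $\pi=\sum_{k\geq0}q(1-q)^k\nu P_0^k$. This is the law of the value returned in Step 4. The mean number of blocks is $2/q$, a sweep costs $O(n+m)$, and $T\leq2+(p/2)\log\max(1,4\alpha_+\rho p)$ by (\ref{lambda}). \qed

\medskip
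The factor $\sqrt{1+\rho}$ is inherent in the Gibbs sampler. Call the least $s$ with $\mathrm{TV}(s)\leq1/4$ the mixing time. On a bipartite graph, the two-block sampler updates one class and then the other.

\begin{theorem}
Fix $\rho\geq3/4$. Consider the models with all $\alpha_i=1$, a bipartite graph on $n$ vertices, and largest eigenvalue of $(\delta_{ij})$ at most $\rho$. For each of them the two-block Gibbs sampler satisfies
$$\mathrm{TV}(s)\leq\sqrt n\,\rho p\lambda^{2s-4},\quad s\geq2.$$
The largest mixing time among these models is
$$(1+o(1))\,\frac{\log n}{4\log(1/\lambda)},\quad n\rightarrow\infty.$$
\end{theorem}

{\it Proof.} Let $\tilde\eta^t$ equal $\eta^t$ on the second class and zero on the first. Now (\ref{linear}) gives $\tilde\eta^t\leq K^2\tilde\eta^{t-1}$, so $\|\tilde\eta^t\|^{1/p}\leq2p\lambda^{2t-2}$ by the case $t=1$ of (\ref{decay}). Here the initial sweep of Step 1 can be merged with the sweep $t=1$. Indeed, after the first class has been updated once it lies between $0$ and its gamma variates, and this is all that the bound on $\tilde\eta^1$ uses. So $t$ counts all the sweeps made.

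Run two chains $x,x'$ for $t\geq1$ sweeps with the same gamma variates, starting $x'$ from $\pi$. Since $p\geq2$ and $EG_j^2=2$, Jensen's inequality gives, with sums over the second class,
$$E\sum_j(x_j-x_j')^2\leq\frac12\sum_jE(\Delta_j^t)^2\leq\frac n2\|\tilde\eta^t\|^{2/p}\leq2np^2\lambda^{4t-4}.$$
The Kullback--Leibler divergence between exponential laws with rates $r,r'\geq1$ is at most $(r-r')^2/2$. The divergence between the two laws of the next sweep is that of its first half, and is therefore at most $\rho^2\sum_j(x_j-x_j')^2/2$. Pinsker's inequality and Jensen's inequality give the bound on $\mathrm{TV}(s)$ with $s=t+1$. The upper bound on the mixing time follows.

For the lower bound take the complete bipartite graph with classes of size $N=\lfloor n/2\rfloor$ and $\delta_{ij}=\rho/N$. Add an isolated vertex if $n$ is odd. The average $z_k$ of the class updated in half-sweep $k$ satisfies
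$$z_k=\bar G_k\,g(z_{k-1}),\qquad g(z)=1/(1+\rho z),$$
where $\bar G_k$ is an average of $N$ standard exponentials. The map $g$ does not increase distances on the logarithmic scale, and $E|\log\bar G_k|=O(N^{-1/2})$. Writing $g^k$ for the $k$th iterate, we get
$$E|\log z_k-\log g^k(z_0)|=O(kN^{-1/2}).$$
The fixed points of $g$ are $z_+=2/(p+1)$ and $z_-=-2/(p-1)$, and applying $g$ multiplies $(z-z_+)/(z-z_-)$ by $-\lambda$. Hence $|\log g^k(1)-\log z_+|\geq c\lambda^k$ for some $c=c(\rho)>0$.

Fix $0<\epsilon<1$ and let $k=2s$ with $s\leq(1-\epsilon)\log N/[4\log(1/\lambda)]$. Then $kN^{-1/2}=o(\lambda^k)$. By Markov's inequality, the chains started with $z_0=1$ and $z_0=z_+$ are at total variation distance $1-o(1)$ after $s$ sweeps. Thus $\mathrm{TV}(s)\geq1/2-o(1)$. \qed

\medskip
Table 1 lists the block length of Algorithm C for exponential conditionals on a square grid with common interaction $\delta$, using $\rho=4\delta$. With a million variables and $\delta=1$, an exact draw takes at most $107$ sweeps on average. Algorithm C is the one to use in practice when all the coordinates are wanted.

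\begin{table}[ht]
\caption{The rate $\lambda$ and the number $T+2$ of sweeps per block of Algorithm C.}
\begin{center}
\begin{tabular}{l|ccccc}
\hline
 & \multicolumn{5}{c}{$\delta$}\\
 & 0.5 & 1 & 5 & 20 & 100\\
\hline
$\lambda$ & .500 & .610 & .800 & .894 & .951\\
\hline
$n=10^2$ & 15 & 21 & 54 & 122 & 317\\
$n=10^4$ & 21 & 31 & 74 & 163 & 409\\
$n=10^6$ & 28 & 40 & 95 & 205 & 501\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{An Algorithm for the Normalizing Constant}
Likelihood inference requires $Z(\alpha)=\int f(x)\,dx=R\prod_i\Gamma(\alpha_i)$, where $R$ is the acceptance rate of Algorithm A. Barvinok (2026) approximates related integrals deterministically under weak interactions. Here we use the method of truncated recursions, as Bayati et al.\ (2007) did for matchings, and again assume only (\ref{bounded}).

Let $e_i$ be the $i$th unit vector. By (\ref{cond}) we have $E[X_ir_i(X)]=\alpha_i$, that is,
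$$\alpha_iZ(\alpha)=Z(\alpha+e_i)+\sum_j\delta_{ij}Z(\alpha+e_i+e_j).$$
For a vector $k$ of nonnegative integers, put $q_i(k)=(\alpha_i+k_i)Z(\alpha+k)/Z(\alpha+k+e_i)$. Then $EX_i=\alpha_i/q_i(0)$, and
\begin{equation}
q_i(k)=1+\sum_{j\sim i}\frac{\delta_{ij}(\alpha_j+k_j)}{q_j(k+e_i)}.
\label{cf}
\end{equation}
For the BEC distribution this is Euler's continued fraction for the exponential integral. The coefficients grow with $k$, so the contraction weakens along branches that revisit the same vertices. We therefore truncate according to $\Psi(k)=\sum_j\sqrt{k_j}$ rather than depth. Given $H\geq1$, Algorithm D computes an approximation $\hat q_i(k)$, storing each value for reuse.

\medskip\noindent
{\bf Algorithm D.}
\begin{description}
\item[Step 1.] If $\Psi(k)\geq H$, return $1$.
\item[Step 2.] Otherwise return the right side of (\ref{cf}), with $\hat q_j$ in place of $q_j$.
\end{description}

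\begin{theorem}
Assume (\ref{bounded}) with $n$ finite, and let $0<\epsilon<1/2$. Each mean $EX_i$ can be computed deterministically within a factor $e^{\pm\epsilon}$ in $\epsilon^{-C}$ operations. The constant $R$ can be computed within the same factor in $(n/\epsilon)^C$ operations. Here $C$ depends only on $(d,\bar\alpha,\bar\delta)$.
\end{theorem}

{\it Proof.} We may assume that $i$ is not isolated. If the numerators $a_j$ in (\ref{cf}) have sum $a$, Lemma \ref{contract} with $\rho=a$ gives
$$D(q_i(k),\hat q_i(k))\leq e^{-2/\sqrt{1+4a}}\,\max_{j\sim i}D(q_j(k+e_i),\hat q_j(k+e_i))$$
whenever $\Psi(k)<H$. Start from $(i,0)$ and follow maximizing neighbors until Step 1 applies. Let $k$ now denote the final vector. Then $H\leq\Psi(k)<H+1$, and the path makes $k_j$ steps out of vertex $j$.

Let $k_j^*$ be the largest entry of $k$ at $j$ and its neighbors, and put $c^2=1+4d\bar\delta(\bar\alpha+1)$. Each step out of $j$ has $1+4a\leq c^2k_j^*$. Also $\sum_j\sqrt{k_j^*}\leq(d+1)\Psi(k)$. By the Cauchy--Schwarz inequality,
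$$\sum_{j:\,k_j>0}\frac{k_j}{\sqrt{k_j^*}}\geq\frac{\Psi(k)^2}{\sum_j\sqrt{k_j^*}}\geq\frac{H}{d+1}.$$
The error at the end of the path is at most $\log(1+2a)\leq2\log[c(H+1)]$. Therefore
$$|\log\hat q_i(0)-\log q_i(0)|\leq2\log[c(H+1)]\exp\Big(-\frac{2H}{c(d+1)}\Big),$$
and $H=O(\log(1/\epsilon))$ suffices.

Next we count the stored values. Each nonzero $k$ encountered has a connected support that contains $i$ and has size $s<H+1$. There are at most $d^{2s}$ such supports of size $s$. The number of $k$ with a given support and $\Psi(k)<H+1$ is at most
$$e^{H+1}\Big(\sum_{l\geq1}e^{-\sqrt l}\Big)^s\leq e^{H+1}2^s.$$
Each $k$ occurs with at most $ds$ vertices. So $e^{O(H)}$ values are computed, which proves the first claim.

For the second, let $h(z)$ be the mean of $Q(X)$ under the model with interactions $z\delta_{ij}$. Then $-\log R=\int_0^1h(z)\,dz$. The derivative of $h$ is minus a variance, so $h$ is nonincreasing, and $0\leq h\leq h(0)\leq nd\bar\delta\bar\alpha^2$. A Riemann sum with $O(n/\epsilon)$ terms thus has error at most $\epsilon/2$. Each $h(z)$ is a nonnegative combination of at most $nd$ moments $EX_iX_j$. Such a moment is the product of the mean of $X_i$ under shapes $\alpha$ and the mean of $X_j$ under shapes $\alpha+e_i$. By the first claim, with $\bar\alpha+1$ in place of $\bar\alpha$, we can compute these means to relative error a small multiple of $\epsilon/n$. This adds at most $\epsilon/2$ to the error. \qed

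\end{document}
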